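# Minimax Rates of Listwise Learning-to-Rank Algorithms with Linear Models and Smooth Transformation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Liu, Ma and Li (2009) proved generalization bounds of order $n^{-1/2}$ for ListMLE, ListNet and RankCosine, where $n$ is the number of queries. Their bounds favor ListMLE and the linear transformation function. This paper asks how far that rate can be improved. We consider norm-bounded linear models in dimension $d\ge2$, bounded ground-truth scores, and $C^3$ transformation functions with positive derivative. Each algorithm is evaluated by its own listwise loss.

For every such transformation other than an exponential, no learner that returns a model from the class has worst-case excess risk of smaller order than $n^{-1/2}$. For an exponential transformation, list length $m$ and $n\ge d^2m^2$, the optimal rate per list position is $d/n$ for ListNet but $d\log m/n$ for ListMLE. RankCosine with an exponential transformation has rate $d/n$ when the ratio of the largest to the smallest transformed score is below $\sqrt2$. Above $\sqrt2$, its rate on long lists is $n^{-1/2}$. Under a regularity condition, we also prove matching finite-sample bounds between these extremes. In them, the cost of departing from the exponential has no dimension factor.

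## 1. Introduction

A listwise ranking algorithm scores the documents of a query, applies a positive increasing transformation function $\phi$, and compares the resulting list with the ground truth. ListMLE (Xia et al., 2008), ListNet (Cao et al., 2007) and RankCosine (Qin et al., 2008) all have this form.

Lan et al. (2009) studied how the choice of $\phi$ affects generalization. They obtained the rate $n^{-1/2}$ for all three algorithms with linear, exponential and sigmoid transformations. Their constant is usually smallest for the linear transformation, and it is $m!$ times smaller for ListMLE than for ListNet. These are comparisons between upper bounds, so they leave the achievable rates open.

Later work improved the upper bounds. Chapelle and Wu (2010) treated general Lipschitz losses, and Tewari and Chaudhuri (2015) reduced the dependence on list length to logarithmic factors. The latter also gave faster rates when the optimal risk is nearly zero. That cannot happen for ListMLE or ListNet when $\log\phi$ has a fixed range. Hajek et al. (2014) gave minimax estimation rates for the Plackett–Luce model, assuming that the model is correct. We know of no matching distribution-free bounds that describe the effect of $\phi$ on the excess risk.

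Two general lines of work are close to ours.

- Exp-concave losses admit rates of order $d/n$ (Koren & Levy, 2015; Mehta, 2017; Puchkin & Zhivotovskiy, 2023). Our upper bounds for an exactly exponential $\phi$ and large $n$ are of this known type, once the curvature of the loss has been computed.
- A lack of convexity or curvature can force the rate $n^{-1/2}$ (Lee et al., 1998; Mendelson, 2008; Hazan et al., 2014; Marsden et al., 2021). We borrow from this line the idea of perturbing a distribution with two risk minimizers.

These results do not identify which transformations fall on which side. Nor do they give the dependence on list length or the rates between the two extremes.

For bounded linear models in dimension $d\ge2$, bounded ground-truth scores, and the regular transformations of Definition 1, the contributions are:

1) the minimax excess risk of ListMLE and ListNet for all $n$, $d$ and $m$, up to factors depending only on the regularity constant;

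2) a proof that, for all three losses, only exponential transformations allow a learner within the class to beat $n^{-1/2}$;

3) a construction showing that ListMLE pays a logarithmic factor in the list length that ListNet does not;

4) a threshold at range ratio $\sqrt2$ for RankCosine on long lists.

## 2. Query-Level Minimax Framework

We use the sampling model of Lan et al. (2009). A query consists of $m\ge2$ feature vectors $x_1,\dots,x_m\in\mathbb R^d$ and a ground truth. The $n$ training queries are i.i.d. from an arbitrary distribution $P$. A model $w$ gives document $j$ the score $w\cdot x_j$. After rescaling, $w$ and all $x_j$ lie in the Euclidean unit ball $W$.

Multiplying $\phi$ by a constant changes none of the losses, so we take $\phi(0)=1$. Put
$$\psi=\log\phi,\qquad \kappa=\phi(1)/\phi(-1),\qquad \Theta=[\psi(-1),\psi(1)]^m .$$
The loss of $w$ is $\Lambda(\theta(w))$, where $\theta_j(w)=\psi(w\cdot x_j)$. For ListMLE the ground truth is a permutation $\pi$. For ListNet and RankCosine it is a score vector $g\in[-1,1]^m$, and we write $\eta_j=\psi(g_j)$.

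$$\textbf{ListMLE:}\quad \Lambda_\pi(\theta)=\frac1m\sum_{i=1}^m\Big(\log\sum_{l\ge i}e^{\theta_{\pi(l)}}-\theta_{\pi(i)}\Big).$$

$$\textbf{ListNet:}\quad \Lambda(\theta)=\sum_\pi P_\eta(\pi)\Lambda_\pi(\theta),\qquad P_\eta(\pi)=e^{-m\Lambda_\pi(\eta)}.$$

$$\textbf{RankCosine:}\quad \Lambda(\theta)=\frac12\Big(1-\frac{e^\eta\cdot e^\theta}{\|e^\eta\|\,\|e^\theta\|}\Big).$$

The $i$-th summand of $\Lambda_\pi$ is called stage $i$. All three losses are unchanged when a constant is added to every $\theta_j$. Lan et al. divide the first two by a further factor $\log m+\log\kappa$, which rescales our rates by the same factor.

Let $R$ and $\widehat R$ be the expected and empirical risks. Let $w^*$ minimize $R$ over $W$, and put $\Delta(w)=R(w)-R(w^*)$. Let $\hat w$ be any measurable global minimizer of $\widehat R$ over $W$. We study
$$\mathcal E_n=\inf_{\tilde w}\sup_P E\,\Delta(\tilde w),\qquad \mathcal G_n=\sup_P E\big[R(\hat w)-\widehat R(\hat w)\big].$$
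The infimum is over all learners with values in $W$, including randomized ones. Since $E\widehat R(\hat w)\le R(w^*)$,
$$\mathcal E_n\le\mathcal G_n\le\sup_PE\sup_{w\in W}\big(R(w)-\widehat R(w)\big).\tag{1}$$
The uniform deviation on the right is the quantity bounded by Lan et al.

Two numbers measure the distance of $\phi$ from an exponential:
$$\varepsilon=\max_{[-1,1]}|\psi''|,\qquad \omega=\max_{[-1,1]}\psi''-\min_{[-1,1]}\psi''.$$

**Definition 1.** *For $K\ge1$, the transformation $\phi$ is $K$-regular if $\psi\in C^3[-1,1]$, $1/K\le\psi'\le K$ and $|\psi'''|\le K\omega$.*

Every positive $C^3$ function with positive derivative on $[-1,1]$ is $K$-regular for some $K$. Also, $\varepsilon=0$ exactly when $\phi$ is exponential.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $K$, possibly exponentially. When a statement about RankCosine assumes $\kappa<\sqrt2$ or $\kappa>\sqrt2$, they may also depend on a lower bound for $|\kappa^2-2|$.

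Regularity gives $2/K\le\log\kappa\le2K$ and $\omega\le2\varepsilon$. Hence $|\psi'''|\le2K\varepsilon$, and
$$|\psi''|\ge\varepsilon/2\ \text{ with constant sign on a subinterval of }[-1,1]\text{ of length }1/(4K).\tag{2}$$
In particular, $\varepsilon\le8K^2$.

## 3. Minimax Analysis of Listwise Ranking Algorithms

### 3.1. Minimax Rates

For $L\ge1$ define
$$\Gamma(L)=\min\Big\{\frac1{\sqrt n},\ \frac{dL}{n}+\frac{\varepsilon L+\sqrt{\omega L}}{\sqrt n}\Big\}.$$
Put
$$a=\frac d{\sqrt n}+\varepsilon+\sqrt\omega,\qquad L^*=\log\big(e+\min\{m,1/a\}\big).$$

**Theorem 1.** *Let $\phi$ be $K$-regular, $d\ge2$, $m\ge2$ and $n\ge1$.*

*(i) For ListMLE, $\mathcal E_n\asymp\mathcal G_n\asymp\Gamma(L^*)$.*

*(ii) For ListNet, $\mathcal E_n\asymp\mathcal G_n\asymp\Gamma(1)$.*

**Theorem 2.** *Under the same assumptions, RankCosine satisfies*
$$c(\varepsilon+\sqrt\omega)/\sqrt n\le\mathcal E_n\le\mathcal G_n\le C/\sqrt n .$$

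*(i) If $\kappa<\sqrt2$, then $\mathcal E_n\asymp\mathcal G_n\asymp\Gamma(1)$.*

*(ii) If $\kappa>\sqrt2$, then $\mathcal E_n\asymp\mathcal G_n\asymp n^{-1/2}$ for all $m\ge m_0(K,\kappa)$.*

Section 3.2 computes the slope and curvature of the losses. Sections 3.3 and 3.4 prove the upper and lower bounds.

### 3.2. Slope and Curvature of the Listwise Losses

For ListMLE, number the documents in ground-truth order and put
$$\mu_{jl}=\frac1{m(m-j+1)},\qquad \rho_j=\frac jm\qquad(j<l).$$
For the other two losses put $\mu_{jl}=1/m^2$ and $\rho_j=1$. In all cases $\sum_{l>j}\mu_{jl}\le1/m$. Define
$$Q(v)=\sum_{j<l}\mu_{jl}\rho_j(v_j-v_l)^2 .$$

**Lemma 1.** *For $\theta\in\Theta$ and $v\in\mathbb R^m$, all three losses satisfy*
$$|\nabla\Lambda(\theta)\cdot v|\le C\sum_{j<l}\mu_{jl}|v_j-v_l|.\tag{3}$$
*ListMLE, ListNet, and RankCosine with $\kappa<\sqrt2$ also satisfy*
$$v^\top\nabla^2\Lambda(\theta)v\ge c\,Q(v).\tag{4}$$
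*For ListMLE, the left side of (4) is at most $CQ(v)$, and the sum of the stages $i>k$ satisfies (3) with only the terms $j>k$.*

*Proof.* **ListMLE.** For $j\ge i$ let $p_{ij}=e^{\theta_j}/\sum_{l\ge i}e^{\theta_l}$. This is within a factor $\kappa$ of $1/(m-i+1)$. Stage $i$ has derivative $m^{-1}\sum_{l>i}p_{il}(v_l-v_i)$ along $v$, which proves both forms of (3).

Writing the Hessian as a sum over pairs, as in Hajek et al. (2014), gives
$$v^\top\nabla^2\Lambda v=\frac1m\sum_{i\le j<l}p_{ij}p_{il}(v_j-v_l)^2 .$$
The coefficient of $(v_j-v_l)^2$ is of order
$$\frac1m\sum_{N=m-j+1}^m\frac1{N(N+1)}=\frac{j}{m(m+1)(m-j+1)}\asymp\mu_{jl}\rho_j .$$

**ListNet.** Draw $\pi\sim P_\eta$ by selecting documents one at a time. Let $p_{ij}(\theta)$ be the share of $e^{\theta_j}$ among the documents remaining at stage $i$, and zero if $j$ has already been selected. Then
$$\partial_j\Lambda=\frac1m\Big(E\sum_ip_{ij}(\theta)-1\Big),\qquad p_{ij}(\theta)\le\kappa^2p_{ij}(\eta),\qquad E\sum_ip_{ij}(\eta)=1 .$$
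So $|\partial_j\Lambda|\le\kappa^2/m$. The partial derivatives sum to zero, so we may subtract the mean of $v$, and (3) follows.

At each stage $i\le m/2$, a member of a given pair is selected with conditional probability at most $4\kappa/m$. Hence, with probability at least $1/2$, both members have position at least $m/(8\kappa)$. On that event the ListMLE coefficient of the pair is at least $c/m^2$. This gives (4).

**RankCosine.** Put $u=e^\theta/\|e^\theta\|$, $y=e^\eta/\|e^\eta\|$, $J=y\cdot u$, $p_j=u_j^2$ and $\bar v=\sum_jp_jv_j$. The derivatives of $J$ along $v$ are
$$J'=\sum_jy_ju_j(v_j-\bar v),\qquad J''=\sum_jy_ju_j(v_j-\bar v)^2-2J\,\mathrm{Var}_p(v).$$
All $u_j$ and $y_j$ are within a factor $\kappa$ of $m^{-1/2}$, which gives (3). The ratios $y_j/u_j$ are within a factor $\kappa^2$ of one another, and their $p$-average is $J$. Thus $y_ju_j\le\kappa^2Jp_j$, and
$$-J''\ge(2-\kappa^2)J\,\mathrm{Var}_p(v).$$
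Since $J\ge\kappa^{-2}$, this gives (4). □

The factor $\rho_j=j/m$ is the source of the logarithm in Theorem 1. Near the top of a list, ListMLE has its full slope but little curvature.

### 3.3. Upper Bounds

We use three standard tools.

1) *Contraction* (Ledoux & Talagrand, 1991). Composing with $D$-Lipschitz scalar functions, which may depend on the sample point, multiplies a Rademacher average by at most $D$.

2) *Gaussian comparison* (see Talagrand, 2014). Let $\gamma_p(T,\delta)=\inf\sup_t\sum_{i\ge0}2^{i/p}\delta(t,T_i)$, where the infimum is over subsets with $|T_0|=1$ and $|T_i|\le2^{2^i}$. For a centered Gaussian process with $L^2$ metric $\delta$, the expected supremum is within absolute constant factors of $\gamma_2(T,\delta)$. It is also monotone in $\delta$ (Sudakov–Fernique).

3) *Mixed tails* (Dirksen, 2015, Theorem 3.5). Suppose $\Pr(|X_s-X_t|>\sqrt u\,\delta_2(s,t)+u\,\delta_1(s,t))\le2e^{-u}$ for all $s,t\in T$ and $u>0$. Then, for $t_0\in T$,
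$$\big\|\sup_t|X_t-X_{t_0}|\big\|_{L^4}\le C\big(\gamma_2(T,\delta_2)+\gamma_1(T,\delta_1)\big).$$
The additional weak-moment term in that theorem is bounded by the two diameters, and has been absorbed.

The first lemma applies the contraction argument of Lan et al. (2009).

**Lemma 2.** *For all three losses, the Rademacher average of the loss class is at most $C/\sqrt n$. For the first $k$ stages of ListMLE it is at most $Ck/(m\sqrt n)$.*

*Proof.* Consider $G(w)=\log\sum_jp_j\phi(w\cdot x_j)^t$, where $t\in\{1,2\}$ and $p$ is a probability vector depending on the query. Remove the logarithm by contraction. Use Jensen's inequality to replace each sum by one document drawn from $p$. Then remove $\phi^t$ by contraction. The linear class has Rademacher average at most $n^{-1/2}$, so $G$ has Rademacher average at most $C/\sqrt n$.

Up to an additive constant, a ListMLE stage is $1/m$ times a difference of two such functions. ListNet follows by Jensen's inequality over $\pi$. For RankCosine, $J=(\sum_jy_j/\sqrt m)\exp(G_1-G_2/2)$ for two such functions. The prefactor is at most one and the exponent is at most $\log\kappa$, so contraction applies once more. □

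Symmetrization and (1) now give $\mathcal G_n\le C/\sqrt n$. For the rest of this subsection assume (4).

For ListMLE, fix $0\le k<m$ and put $\alpha=k/m$ and $L=1+\log\frac m{k+1}$. For the other losses put $k=\alpha=0$ and $L=1$. In all cases
$$\sum_{j\le k,\ l>j}\mu_{jl}\le\alpha,\qquad \sum_{k<j<l}\mu_{jl}/\rho_j\le L.\tag{5}$$
Let $\lambda_j=\varepsilon$ for $j\le k$ and $\lambda_j=\omega+\varepsilon^2/\rho_j$ for $j>k$. Note that $\lambda_j\ge c\varepsilon^2$ for every $j$. Define two Euclidean seminorms on $\mathbb R^d$ by
$$N(w)^2=E\sum_{j<l}\mu_{jl}\rho_j(w\cdot x_j-w\cdot x_l)^2,$$
$$A(w)^2=E\sum_{j<l}\mu_{jl}\lambda_j\big((w\cdot x_j)^2+(w\cdot x_l)^2\big).$$
By (5), the quadratic form $A^2$ has trace at most $2\lambda$, where $\lambda=\alpha\varepsilon+\omega+\varepsilon^2L$. Put $\|\cdot\|_*^2=N^2+A^2$.

The next lemma adapts the midpoint argument for convex losses (Bartlett et al., 2006). The seminorm $A$ records the directions in which convexity can fail.

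**Lemma 3.** *For $w,w'\in W$,*
$$E\,Q(\theta(w)-\theta(w'))\le C\|w-w'\|_*^2,\tag{6}$$
$$\|w-w'\|_*^2\le C\big(\Delta(w)+\Delta(w')+A(w-w')^2\big).\tag{7}$$

*Proof.* Put $s_j=x_j\cdot(w+w')/2$, $u_j=x_j\cdot(w-w')/2$ and $U_{jl}=|u_j|+|u_l|$. Let $v=\theta(w)-\theta(w')$, and write $N,A$ for the seminorms of $w-w'$.

Since $|\psi'-\psi'(0)|\le\varepsilon$,
$$|v_j-v_l-2\psi'(0)(u_j-u_l)|\le2\varepsilon U_{jl}.$$
This gives (6), and also $EQ(v)\ge cN^2-CA^2$.

Let $D_j=\psi(s_j+u_j)+\psi(s_j-u_j)-2\psi(s_j)$. It equals $u_j^2$ times a value of $\psi''$. For $j\le k$ we use $|D_j-D_l|\le\varepsilon U_{jl}^2$. For $j>k$ and $t\in(0,1]$ we use
$$|D_j-D_l|\le\varepsilon|u_j-u_l|U_{jl}+\omega U_{jl}^2\le t\rho_j(u_j-u_l)^2+\lambda_jU_{jl}^2/t .$$
Hence $E\sum_{j<l}\mu_{jl}|D_j-D_l|\le tN^2+A^2/t$.

The vector $\theta(\frac{w+w'}2)$ differs from $\frac12(\theta(w)+\theta(w'))$ by $D/2$, and both lie in $\Theta$. By (4) and (3),
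$$\begin{aligned}\Delta(w)+\Delta(w')&\ge R(w)+R(w')-2R\Big(\frac{w+w'}2\Big)\\&\ge c\,EQ(v)-C(tN^2+A^2/t).\end{aligned}$$
Taking $t$ to be a small constant proves (7). □

Let $T_r=\{w\in W:\Delta(w)\le r\}$. Bounding its complexity by $\sqrt d$ times its diameter would give $\sqrt{d\lambda}+\sqrt{dr}$. Because (7) holds for every pair of points, the dimension can be removed from the first term.

**Lemma 4.** *For $r>0$, $\gamma_2(T_r,\|\cdot\|_*)\le C(\sqrt\lambda+\sqrt{dr})$.*

*Proof.* Let $Y$ and $Y'$ be centered Gaussian processes, linear in $w$, with $L^2$ metrics $\|\cdot\|_*$ and $A$. Take a maximal $\sqrt r$-separated subset $T'$ of $T_r$ in the seminorm $A$.

By (7), $\|w-w'\|_*\le CA(w-w')$ for $w,w'\in T'$. Therefore
$$E\max_{T'}Y\le C\,E\sup_WY'\le C\sqrt{\lambda}.$$
By maximality and (7), every point of $T_r$ is within $C\sqrt r$ of $T'$ in $\|\cdot\|_*$. The expected supremum of $Y$ over a $\|\cdot\|_*$-ball of that radius about the origin is at most $C\sqrt{dr}$. Adding the two bounds and applying tool 2 proves the lemma. □

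*Proof of the upper bounds in Theorems 1 and 2.* Put $X(w)=(R-\widehat R)(w)-(R-\widehat R)(w^*)$. Then $EX(\hat w)=E[R(\hat w)-\widehat R(\hat w)]$ and $X(\hat w)\ge\Delta(\hat w)$.

Split $X=X^{\rm head}+X^{\rm tail}$, where the head comes from the first $k$ stages and is zero if $k=0$. Then
$$X(\hat w)\le2X(\hat w)-\Delta(\hat w)\le2\sup_WX^{\rm head}+\sup_W(2X^{\rm tail}-\Delta).$$
By Lemma 2 and symmetrization, the first term has expectation at most $C\alpha/\sqrt n$.

By Lemma 1, the tail losses of $w$ and $w'$ differ by at most $C\|w-w'\|$. By Lemma 1, Cauchy–Schwarz, (5) and (6), their mean squared difference is at most $CL\|w-w'\|_*^2$. Bernstein's inequality therefore gives the hypothesis of tool 3 with
$$\delta_2=C\sqrt{L/n}\,\|\cdot\|_*,\qquad \delta_1=C\|\cdot\|/n .$$
Subsets of the unit ball have $\gamma_1\le Cd$ in the Euclidean metric, by the volume bound on covering numbers. So $Z(r)=\sup_{T_r}|X^{\rm tail}|$ satisfies
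$$\|Z(r)\|_{L^4}\le C\Big(\sqrt{L\lambda/n}+\sqrt{dLr/n}+d/n\Big).$$
Put $r_0=dL/n+\sqrt{L\lambda/n}$. For $r\ge r_0$ the right side is at most $C\sqrt{rr_0}$. Splitting $W$ into dyadic shells of $\Delta$ and using $(x-y)_+\le x^4/y^3$ for $y>0$, we get
$$E\sup_W(2X^{\rm tail}-\Delta)\le2EZ(r_0)+\sum_{i\ge0}\frac{16\,EZ(2^{i+1}r_0)^4}{(2^ir_0)^3}\le Cr_0 .$$
Since $\sqrt{\alpha\varepsilon L}\le\alpha+\varepsilon L$, it follows that
$$\mathcal G_n\le C\Big(\frac{dL}n+\frac{\alpha+\varepsilon L+\sqrt{\omega L}}{\sqrt n}\Big).$$

Together with $\mathcal G_n\le C/\sqrt n$, this settles ListNet and RankCosine. For ListMLE with $a\ge1$, we have $\Gamma(L^*)=n^{-1/2}$. For $a<1$, take $k=\lfloor am\rfloor$. Then $\alpha\le a$ is absorbed by the other terms, and $L\le1+\log\min\{m,1/a\}\le2L^*$. □

### 3.4. Lower Bounds

#### 3.4.1. Two Kinds of Lists

In a *two-level list*, the first $h$ documents share one value of $\theta_j$ and the others share a second value. Let $\delta$ be the first value minus the second. Unless stated otherwise, $h=\lfloor m/2\rfloor$.

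We use two ground truths $y^\pm$. For ListMLE, $y^+$ ranks the first group on top and $y^-$ ranks it at the bottom. For the other losses, $y^\pm$ gives score $\pm1$ to the first group and $\mp1$ to the second. Let $f_\pm(\delta)$ be the resulting losses.

**Lemma 5.** *For $|\delta|\le\log\kappa$, we have $|f_\pm'|,|f_\pm''|\le C$. Suppose $|\delta|\le\log\kappa-c_0$ with $c_0>0$. Then $f_+'(\delta)\le-c$, and for some $p\in[c,1]$ the function $pf_++(1-p)f_-$ has a global minimum at $\delta$. Here $c$ also depends on $c_0$.*

*For RankCosine this holds for every $0<h<m$, with $c$ also depending on a lower bound for $\min\{h,m-h\}/m$.*

*Proof.* For ListMLE, the formulas in the proof of Lemma 1 give $|f_\pm'|,|f_\pm''|\le1$ and $\mp f_\pm'\ge h(m-h)/(\kappa m^2)$. The upper bounds pass to ListNet by averaging. For ListNet, Gibbs' inequality gives $f_\pm'(\pm\log\kappa)=0$, and (4) gives $f_\pm''\ge c$.

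For RankCosine,
$$f_\pm(\delta)=\tfrac12-\tfrac12\cos\big(\vartheta(\delta)-\vartheta(\pm\log\kappa)\big),\qquad \vartheta(\delta)=\arctan\Big(e^\delta\sqrt{\tfrac h{m-h}}\Big).\tag{8}$$
Here $c\le\vartheta'\le1$ and $|\vartheta''|\le1$.

In all cases, therefore, $f_+'(\delta)\le-c$ and $f_-'(\delta)\ge c$. Choose $p$ so that the mixture is stationary at $\delta$; then $p\ge c$. For the first two losses the mixture is convex. For RankCosine it has the form $\frac12-b\cos(\vartheta-\vartheta_0)$ with $b>0$ and $\vartheta,\vartheta_0\in(0,\pi/2)$. In either case a stationary point is a global minimum. □

The second kind of list has a large slope relative to its curvature. It is described by a *profile* $v\in[0,1]^m$ and a number $L\ge1$, which is defined afresh for this subsection.

- For ListNet and RankCosine, take $v_j=\mathbf 1\{j\le h\}$, ground truth $y^+$, and $L=1$.
- For ListMLE, fix $1\le k\le h$, use the identity permutation as ground truth, and take
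$$v_j=\min\{1,k/j\}\,\mathbf 1\{j\le h\},\qquad L=1+\sum_{k<j\le h}\frac1j .$$

**Lemma 6.** *There is a nonnegative measure $\nu$ on $[0,1]$, of mass $S\le C$, such that every $C^1$ function $\chi:[0,1]\to[\psi(-1),\psi(1)]$ satisfies*
$$\Lambda\big(\chi(v_1),\dots,\chi(v_m)\big)=\Lambda(0)-\int\chi'\,d\nu+H,\qquad |H|\le C\frac{S^2}L\max|\chi'|^2 .$$
*When (4) holds, also $H\ge c(S^2/L)\min|\chi'|^2$. For ListMLE, $S\ge kL/(2m)$. For the other losses, $S\ge c$.*

*Proof.* For ListNet and RankCosine, let $\nu$ be $|f_+'(0)|$ times Lebesgue measure. Expand $f_+(\chi(1)-\chi(0))$ to second order at zero, using Lemma 5 and, where it holds, (4).

For ListMLE, $\nabla\Lambda(0)\cdot\theta=-\sum_{j<l}\mu_{jl}(\theta_j-\theta_l)$. The profile is nonincreasing, so we take $\nu=\sum_{j<l}\mu_{jl}\,\mathrm{Leb}|_{[v_l,v_j]}$. By Lemma 1, $H\asymp Q(\chi(v))$. The latter lies between $Q(v)\min|\chi'|^2$ and $Q(v)\max|\chi'|^2$.

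It remains to compute $S$ and $Q(v)$. For $j\le h$,
$$\frac1{2m}\le\sum_{l>h}\mu_{jl}\le\sum_{l>j}\mu_{jl}\le\frac1m .$$
Also $\sum_jv_j=kL$ and $k^2L/2\le\sum_jjv_j^2\le k^2L$. Hence
$$\frac{kL}{2m}\le S\le\min\Big\{1,\frac{kL}m\Big\},\qquad \frac{k^2L}{4m^2}\le Q(v)\le\frac{k^2L}{m^2}.$$
Thus $Q(v)\asymp S^2/L$. □

For $0<\sigma\le cS$ with $c$ small, the *probe of strength $\sigma$* is the query with $x_j=(\sigma/S)v_je_1$ and the ground truth of the profile. Write its loss as $\Lambda(0)+F(w_1)$, and let $F^e,F^o$ be the even and odd parts of $F$.

Apply Lemma 6 to $\chi(r)=\psi(\pm\sigma ur/S)$. The integral term has odd part between $\sigma|u|/K$ and $K\sigma|u|$ in absolute value. Its even part is at most $\varepsilon\sigma^2u^2/S$ in absolute value. Including $H$, we obtain
$$\frac{\sigma|u|}{2K}\le|F^o(u)|\le2K\sigma|u|,\qquad |F^e(u)|\le\Big(\frac\varepsilon S+\frac CL\Big)\sigma^2u^2.\tag{9}$$
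When (4) holds, also
$$F^e(u)\ge\Big(\frac cL-\frac\varepsilon S\Big)\sigma^2u^2.\tag{10}$$

#### 3.4.2. Symmetric Distributions with Two Minimizers

The *mirror* $\bar q$ of a query $q$ is obtained by negating the first feature of every document. The losses of $q$ and $\bar q$ are $\ell_q^e\pm\ell_q^o$, where $\ell_q^e$ is even and $\ell_q^o$ is odd in $w_1$. We write $[q]$ for the point mass at $q$. The next lemma is an application of Le Cam's two-point method.

**Lemma 7.** *Let $P'$ be invariant under mirroring, and let $R_0$ be the risk under $P_0=\frac12P'+\frac14[q]+\frac14[\bar q]$. Suppose there are $R^\circ\in\mathbb R$ and $\lambda,D,\sigma>0$ such that, on $W$,*
$$R_0(w)\ge R^\circ-D\lambda w_1^2,\qquad \min R_0\le R^\circ-\lambda,\qquad |\ell_q^o(w)|\ge\sigma|w_1| .$$
*Then $\mathcal E_n\ge\sigma/(8\sqrt{Dn})$.*

*Proof.* Every minimizer of $R_0$ has $|w_1|\ge D^{-1/2}$, and its mirror image is also a minimizer. Let $b=1/(2\sqrt n)$ and $P_\pm=P_0\pm\frac b4([q]-[\bar q])$.

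The corresponding risks are $R_0\pm\frac b2\ell_q^o$. Each has minimum at most $\min R_0-b\sigma/(2\sqrt D)$. Hence the two excess risks of any $w$ sum to at least $b\sigma/\sqrt D$.

Moreover, $\mathrm{KL}(P_+\|P_-)\le\frac b2\log\frac{1+b}{1-b}\le2b^2$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. So under one of them the expected excess risk is at least $b\sigma/(4\sqrt D)$. □

To place documents at a chosen score, let $\tau\in(0,1)$ and define
$$x(s,t)=\Big(t\sqrt\tau,\ \frac s{\sqrt{1-\tau}},\ 0,\dots,0\Big),\qquad w^\circ=\big(\sqrt\tau,\sqrt{1-\tau},0,\dots,0\big),$$
for $|s|\le1-\tau$ and $|t|\le1$. These vectors lie in $W$. In the coordinates $u=w_1\sqrt\tau$ and $\zeta=w_2/\sqrt{1-\tau}$,
$$w\cdot x(s,t)=s\zeta+tu .$$
At $w^\circ$ we have $u=\tau$ and $\zeta=1$.

#### 3.4.3. The Constructions

**Lemma 8.** *For all three losses, with $S$ and $L$ as in Lemma 6,*
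$$\sqrt n\,\mathcal E_n\ge c\min\{S,\varepsilon L\},\qquad \sqrt n\,\mathcal E_n\ge c\min\{S,\sqrt{\omega L}\}.$$
*When (4) holds, also $\sqrt n\,\mathcal E_n\ge c\min\{S,dL/\sqrt n\}$.*

*Proof.* Take $\tau=1/(8K)$.

**Step 1: the term in $\varepsilon$.** Assume $\varepsilon>0$. Let $[s_0-\tau,s_0+\tau]$ be the interval in (2). Put $\sigma=c_1\min\{S,\varepsilon L\}$ with $c_1\le1/4$ small. Let $t=\pm\sigma/S$ have the sign of $\psi''(s_0)$.

Let $q$ have documents $x(s_0,\frac12+tv_j)$ and the ground truth of the profile. Apply Lemma 6 with $\chi(r)=\psi(s_0\zeta+uz_r)$, where $z_r=\frac12+tr\in[\frac14,\frac34]$. The even part of the integral term is
$$-\frac{tu}2\int\big[\psi'(s_0\zeta+uz_r)-\psi'(s_0\zeta-uz_r)\big]\,d\nu(r).$$
Its absolute value is at most $\varepsilon\sigma u^2$ everywhere. At $w^\circ$ it is at most $-\varepsilon\sigma\tau^2/8$. The odd part of the integral term is at least $\sigma|u|/K$ in absolute value.

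The remainder satisfies $|H|\le C\sigma^2u^2/L\le Cc_1\varepsilon\sigma u^2$. For small $c_1$ it changes these three estimates by at most a factor of two. Lemma 7 applies with $P'=\frac12([q]+[\bar q])$, $\lambda=c\varepsilon\sigma$ and $D\le C$. It gives $\mathcal E_n\ge c\sigma/\sqrt n$.

**Step 2: the term in $\omega$.** Assume $\omega>0$, and let $c_2\le1$ be a small constant. If $\varepsilon^2L>c_2\omega$, Step 1 already gives the claim. So assume $\varepsilon^2L\le c_2\omega$.

Some $s^*$ has $|\psi''(s^*)-\psi''(0)|\ge\omega/2$. Choose an interval $[s_0-\tau,s_0+\tau]\subset[-1,1]$ containing $s^*$. Since $|\psi'''|\le K\omega$, we can name the points $s_0$ and $0$ as $s_1,s_2$ in such a way that
$$\psi''(s_1+u)-\psi''(s_2+u)\ge\omega/2-3\tau K\omega=\omega/8\qquad(|u|\le\tau).$$

Let $q_+$ be the two-level list with documents $x(s_1,1)$ and $x(s_2,1)$ and ground truth $y^+$. Let $q_-$ have documents $x(s_1,0)$ and $x(s_2,0)$ and ground truth $y^-$. Their gaps are $\delta(\zeta,u)$ and $\delta(\zeta,0)$, where
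$$\delta(\zeta,u)=\psi(s_1\zeta+u)-\psi(s_2\zeta+u).$$
One of $s_1,s_2$ is zero, so $|\delta(1,u)|\le\log\kappa-1/(2K)$ for $|u|\le\tau$.

Choose $p$ by Lemma 5 so that $f=pf_++(1-p)f_-$ is minimized at $\delta(1,0)$. The mirror-invariant distribution $P'=\frac p2([q_+]+[\bar q_+])+(1-p)[q_-]$ has risk
$$R'(w)=f(\delta(\zeta,0))+\frac p2\big[g_\zeta(u)+g_\zeta(-u)-2g_\zeta(0)\big],\tag{11}$$
where $g_\zeta(u)=f_+(\delta(\zeta,u))$. We have
$$g_\zeta''=f_+'\,\partial_u^2\delta+f_+''\,(\partial_u\delta)^2,\qquad |\partial_u^2\delta|\le\omega,\qquad |\partial_u\delta|\le2\varepsilon .$$
Thus $|g_\zeta''|\le C\omega$. For small $c_2$, also $g_1''\le-c\omega$ on $[-\tau,\tau]$. It follows that
$$R'(w)\ge\min f-C\omega w_1^2,\qquad R'(w^\circ)\le\min f-c\omega.\tag{12}$$

Let $q$ be the probe of strength $\sigma=c_3\min\{S,\sqrt{\omega L}\}$. By (9) and $\varepsilon^2L\le\omega$,
$$|F^e(w_1)|\le(\varepsilon\sigma+C\sigma^2/L)w_1^2\le Cc_3\omega w_1^2 .$$
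For small $c_3$, this bound and (12) give the hypotheses of Lemma 7 with $\lambda=c\omega$ and $D\le C$. Hence $\mathcal E_n\ge c\sigma/\sqrt n$.

**Step 3: the term in $d$.** We use a prior on the hypercube, as in Assouad's method. If $d>n$, use only $n$ coordinates; this suffices because $S\le C$. So assume $d\le n$.

If $\varepsilon L>c_4S$, Step 1 gives the claim. Otherwise, for small $c_4$, (9) and (10) give
$$0\le F^e(u)\le C\sigma^2u^2/L .$$

Let $b_0=1/(24K^2)$ and $b=b_0\sqrt{d/n}$. For $\xi\in\{\pm1\}^d$, let $P_\xi$ give probability $(1\pm b\xi_i)/(2d)$ to the probe with $e_1$ replaced by $\pm e_i$. Then
$$R_\xi(w)-\Lambda(0)=\frac1d\sum_i\big[F^e(w_i)+b\xi_iF^o(w_i)\big].$$
Take $\sigma=c_5\min\{S,dL/\sqrt n\}$ with $c_5$ small. Choosing $w_i=\pm d^{-1/2}$ with suitable signs gives
$$\min R_\xi-\Lambda(0)\le\frac{C\sigma^2}{dL}-\frac{b_0\sigma}{2K\sqrt n}\le-\frac{b_0\sigma}{4K\sqrt n}.$$

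Now draw $\xi$ uniformly and let $\hat\xi$ be its posterior mean. Each $P_\xi$ has KL divergence at most $b^2$ from the uniform distribution on the $2d$ probes. By Pinsker's inequality and the independence of the $\xi_i$,
$$E\|\hat\xi\|^2\le2\sum_iI(\xi_i;\text{sample})\le2I(\xi;\text{sample})\le2nb^2=2b_0^2d .$$
Since $F^e\ge0$ and $\|\tilde w\|\le1$, every learner satisfies
$$ER_\xi(\tilde w)-\Lambda(0)\ge-\frac{2Kb\sigma}d\,E\|\hat\xi\|\ge-\frac{2\sqrt2Kb_0^2\sigma}{\sqrt n}\ge-\frac{b_0\sigma}{8K\sqrt n}.$$
Subtracting the bound on $\min R_\xi$ finishes the proof. □

*Proof of the lower bounds in Theorems 1 and 2.* For ListNet and RankCosine, $S\asymp1$ and $L=1$. Lemma 8 then gives all their lower bounds except Theorem 2(ii).

For ListMLE, take $k=\min\{h,\lceil am\rceil\}$. Then $(h+1)/(k+1)\ge\min\{m,1/a\}/6$. Since $L\ge1$ and $L\ge1+\log\frac{h+1}{k+1}$, we have $L\ge cL^*$. Put
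$$G=dL/\sqrt n+\varepsilon L+\sqrt{\omega L}\le aL .$$
As $k/m\ge\min\{1/3,a\}$, Lemma 6 gives $S\ge\min\{1/6,G/2\}$. Lemma 8 now yields
$$\mathcal E_n\ge c\min\{1,G\}/\sqrt n\ge c\,\Gamma(L^*).$$

It remains to treat RankCosine with $\kappa>\sqrt2$. Write $\beta=h/(m-h)$ in (8). As $\beta\to0$,
$$f_+''(\delta)/\beta\to\tfrac12e^\delta(2e^\delta-\kappa)$$
uniformly for $|\delta|\le\log\kappa$. The limit is negative at $\delta=-\log\kappa$, because $\kappa^2>2$. We can therefore fix small constants $\tau,\beta_0>0$ such that
$$f_+''\le-c\ \text{ on }[-\log\kappa,\,-\log\kappa+3K\tau]\qquad\text{whenever }\beta\in[\beta_0/2,\beta_0].$$
For $m\ge m_0$, some integer $h$ gives such a $\beta$.

With this $h$ and $\tau$, let $q_+$ have documents $x(\tau-1,1)$ and $x(1-\tau,0)$ and ground truth $y^+$. Let $q_-$ have documents $x(\tau-1,0)$ and $x(1-\tau,0)$ and ground truth $y^-$. The gap is now
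$$\delta(\zeta,u)=\psi((\tau-1)\zeta+u)-\psi((1-\tau)\zeta).$$
Since $|\delta(1,0)|\le\log\kappa-2\tau/K$, Lemma 5 supplies $p$, and (11) holds as before.

Here $1/K\le\partial_u\delta\le K$ and $|\partial_u^2\delta|\le\varepsilon$. For $|u|\le\tau$, the gap $\delta(1,u)$ lies in the interval where $f_+''\le-c$. Thus $|g_\zeta''|\le C$ everywhere, and $g_1''\le-c+C\varepsilon$ on $[-\tau,\tau]$.

If $\varepsilon$ is below a small constant, (12) follows with $1$ in place of $\omega$. Add a probe of small constant strength, built as before with group size $\lfloor m/2\rfloor$. Lemma 7 then gives $\mathcal E_n\ge c/\sqrt n$. If $\varepsilon$ is larger, the first bound of Lemma 8 gives the same conclusion. □

### 3.5. Discussion

Table 1 applies the theorems to the nine cases compared by Lan et al. (2009).

*Table 1. Order of $\mathcal E_n$ and $\mathcal G_n$ for $d\ge2$ and $n\ge d^2m^2$. Constants depend only on $\phi$.*

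| $\phi$ | ListMLE | ListNet | RankCosine |
|---|---|---|---|
| Linear | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Exponential | $d\log m/n$ | $d/n$ | $d/n$ if $\kappa<\sqrt2$; $n^{-1/2}$ if $\kappa>\sqrt2$ and $m\ge m_0$ |
| Sigmoid | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

#### 3.5.1. Comparison of the Algorithms

- *For a fixed non-exponential regular $\phi$, the earlier Rademacher bound for ListMLE has the optimal order in both $n$ and $m$.*

  In our normalization that bound is $C/\sqrt n$. Theorem 1 and (1) show that it cannot be improved, even by replacing empirical risk minimization with another learner in the class.

- *For exponential $\phi$, the comparison between ListMLE and ListNet is reversed.*

  The earlier bounds favor ListMLE by a factor $m!$. For $n\ge d^2m^2$, the minimax rates favor ListNet by a factor of order $\log m$. With bounded ground-truth scores, ListNet averages over permutations that spread each document across the list. ListMLE can keep the informative documents at the top, where its curvature is small.

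#### 3.5.2. Comparison of the Transformation Functions

- *Among regular transformations, only exponentials give a faster order than $n^{-1/2}$.*

  Every other regular $\phi$ has $\varepsilon>0$. This includes the linear transformation favored by the earlier bounds.

- *Small departures from the exponential can have very different costs.*

  The following two families are $K$-regular with an absolute $K$. For $\phi(s)=(1+ts)^{1/t}$ with $0<t\le1/2$, we have $\varepsilon\asymp t$ and $\omega\asymp t^2$. For $\phi(s)\propto e^s+t$ with $0<t\le1/10$, we have $\varepsilon\asymp\omega\asymp t$. When $n\ge d^2$, the ListNet rates are respectively
$$\frac dn+\frac t{\sqrt n}\qquad\text{and}\qquad\frac dn+\sqrt{\frac tn}.$$
  Neither second term grows with the dimension.

## 4. Conclusions and Future Work

For bounded linear models in dimension at least two, bounded ground-truth scores and regular transformations, we have determined the minimax excess risk of ListMLE and ListNet. We have done the same for RankCosine when $\kappa<\sqrt2$, and on long lists when $\kappa>\sqrt2$. Global empirical risk minimization attains all these rates. The coefficient of $n^{-1/2}$ is governed by the size and oscillation of $(\log\phi)''$, and it vanishes only for exponentials.

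Several questions remain open. We have not optimized the dependence on $K$. For exponential RankCosine, we have not settled $\kappa=\sqrt2$ or short lists above that threshold. Our lower bounds concern learners that return a single linear model, and aggregation methods such as that of Vijaykumar (2021) fall outside them. Finally, each rate refers to the algorithm's own loss, so the corresponding comparison for measures such as NDCG requires a separate analysis.
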